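# Reduced networks for optimal curing without equitable partitions: the optimal dimension for many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the communities of a contact network form an equitable partition, the cheapest per-community curing policy for the mean-field SIS epidemic can be computed from a quotient network with one node per community. We study how far this reduction extends to arbitrary partitions. Given an undirected weighted network with a fixed number $n$ of communities, we seek a small weighted network that reproduces the optimal curing cost within a factor $1+\varepsilon$, for every linear cost function. For direct sums of generalized quotient matrices, the worst-case number of nodes is $\Theta(\varepsilon^{-(n-1)/2})$. If the reduced network may be an arbitrary directed one and $n\ge30$, it is $\varepsilon^{-(n-1)/4+o(1)}$. For $3\le n\le29$ we determine this exponent only within $1/2$, while for $n=2$ the answer is $\Theta(\varepsilon^{-1/2})$. None of these bounds depends on the population size. For directed contact networks, no reduction of this kind exists in general.

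*Keywords:* heterogeneous SIS model, community network, quotient matrix, model reduction, Perron root.

## 1. Introduction

Curing resources are often assigned to whole communities, such as schools or districts. A policy then has few parameters, but whether it eradicates an epidemic depends on the entire contact network. It is therefore natural to replace that network by a small one on which every policy has nearly the same effect.

Ottaviano, De Pellegrini, Bonaccorsi and Van Mieghem [1] show that an exact replacement exists when the partition into communities is equitable. The threshold and the optimal policy are then determined by an $n\times n$ quotient matrix. Bonaccorsi et al. [2] study almost-equitable partitions. For arbitrary partitions, Prasse et al. [3] bound the dynamics by $n$-dimensional systems, whose accuracy depends on the partition. In numerical analysis, parametric eigenvalue problems are reduced by projection onto sampled eigenvectors [4]. We know of no earlier determination of the dimension needed for a prescribed accuracy on an arbitrary community network.

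### 1.1 Outline and main results

For undirected contact networks, we first show that equitability can be dropped at a price: quotient matrices need total dimension of order $\varepsilon^{-(n-1)/2}$, and this suffices.

Our main result is that quotients are far from optimal. For $n\ge30$, every undirected network has a *directed* substitute whose dimension is about the square root of this number. The resulting exponent $(n-1)/4$ cannot be improved.

As in [1], dimension means the number of nodes. We make no claim about the number of arcs, the running time, or the dynamics above the threshold.

Sec. 2 states the problem and the theorems. Sec. 3 proves the lower bounds on interconnected star networks. Sec. 4 gives two constructions for general $n$, and Sec. 5 gives the optimal one. Two lemmas are proved in the Appendix.

## 2. The epidemic network model

Put $d=n-1$. A *network* is a nonnegative square matrix $A$ whose nodes are assigned to communities $0,\dots,d$. Loops and empty communities are allowed. The network is *undirected* if $A=A^T$.

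A policy $\delta\in(0,\infty)^n$ gives curing rate $\delta_a$ to every node of community $a$. With $D$ the diagonal matrix of these rates, the mean-field SIS equation is
$$\dot P=(A-D)P-\operatorname{diag}(P)AP .$$
The epidemic dies out exactly when the stability modulus of $A-D$ is nonpositive [5]. Equivalently [6], the spectral radius
$$R_A(\delta)=\rho(D^{-1}A)$$
is at most $1$. Note that $R_A(t\delta)=R_A(\delta)/t$. For cost coefficients $c>0$, the curing problem of [1] has value
$$U_A(c)=\inf\{c\cdot\delta:\ R_A(\delta)\le1\}.$$

**Definition 2.1.** A network $B$ is an *$\varepsilon$-model* of $A$ if $R_B(\delta)\le R_A(\delta)\le(1+\varepsilon)R_B(\delta)$ for every policy $\delta$.

A policy that is feasible for $B$ then becomes feasible for $A$ after multiplication by $1+\varepsilon$. Hence $U_B\le U_A\le(1+\varepsilon)U_B$.

Conversely, these cost inequalities imply that $B$ is an $\varepsilon$-model. Indeed, each feasible set is convex [7], upward closed and relatively closed. It therefore equals $\{\delta>0: c\cdot\delta\ge U(c)\text{ for all }c>0\}$, and it determines $R$ by homogeneity.

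A *quotient* of an undirected network $A$ is a network $SAS^T$, where $S\ge0$ has orthonormal rows, each supported in one community. This includes the matrix of [1] and the quotients by all finer partitions. Its $R$ is the maximum of the Rayleigh quotient of $D^{-1/2}AD^{-1/2}$ on the row space of $S$, and so is at most $R_A$.

**Problem 2.2.** Find the least number $M_n(\varepsilon)$ such that every undirected network with $n$ communities has an $\varepsilon$-model with at most $M_n(\varepsilon)$ nodes. Find also the corresponding number $M_n^{\rm quot}(\varepsilon)$ when the model must be a direct sum of quotients.

Throughout, $\varepsilon$ is sufficiently small. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and on the parameter $\eta$ below. The notation $\tilde O$ also hides powers of $\log(1/\varepsilon)$.

**Theorem 2.3 (Arbitrary reduced networks).**

1. For every $n\ge2$, $\ M_n(\varepsilon)\gtrsim\varepsilon^{-(n-1)/4}/\sqrt{\log(1/\varepsilon)}$.
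2. For every $n\ge30$ and $\eta>0$, $\ M_n(\varepsilon)\lesssim\varepsilon^{-(n-1)/4-\eta}$.
3. For every $n\ge3$, $\ M_n(\varepsilon)=\tilde O(\varepsilon^{-(n+1)/4})$.
4. For two communities, $M_2(\varepsilon)\asymp\varepsilon^{-1/2}$.

**Theorem 2.4 (Quotients).** For every $n\ge2$, $\ M_n^{\rm quot}(\varepsilon)\asymp\varepsilon^{-(n-1)/2}$.

**Remark 2.5.** The assumption that $A$ is undirected cannot be dropped. Let $A$ be a directed $N$-cycle with one node in community $0$ and the others in community $1$. Then $R_A(t,1)=t^{-1/N}$. If $B$ has $M<N$ nodes, then as $t\to0$ either $R_B(t,1)$ stays bounded, or a simple cycle of $B$ meets community $0$ and $R_B(t,1)$ grows at least like $t^{-1/M}$. Thus $B$ is not an $\varepsilon$-model for any $\varepsilon$.

*Existing results.* The exponent in Theorem 2.4 is Dudley's exponent for approximating convex bodies by polytopes [8]. Here, however, the error is relative and the set of policies is unbounded. Our proof of Theorem 2.3(1) counts sign patterns, as O'Reilly and Chandrasekaran [9] do for eigenvalues of symmetric pencils. For full matrices, their count leaves a factor two between the lower and upper exponents. Part (2) shows that for reduced networks the counting exponent is attained.

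Square-root savings of a similar kind are known for deep ReLU networks [10] and for lifts of random polytopes [11]. Storing a table in the links between two small sets of nodes is a classical idea of circuit synthesis, associated with Lupanov.

## 3. Lower bounds for interconnected star networks

In this section, let $k=\lfloor(64d\varepsilon)^{-1/2}\rfloor$ and $K=k^d$. For $m\in\{1,\dots,k\}^d$, define an unweighted graph $A_m$ as follows. Take a clique of $dk^2-|m|^2+1$ nodes in community $0$. Give each clique node $2m_a$ leaves in community $a$, for $a=1,\dots,d$.

We test these graphs with the policies
$$\delta(y,t)=\big(dk^2+|y|^2-t,\ 1/y_1,\dots,1/y_d\big),\qquad y\in[1,k]^d,\quad 0\le t\le1 .$$
The eigenvalue equation for $R=R_{A_m}(\delta(y,t))$ is
$$\delta_0R=dk^2-|m|^2+2m\cdot y/R .$$
At $R=1$, the right side equals $\delta_0+t-|y-m|^2$. Hence $R^2-1$ has the sign of $t-|y-m|^2$, and its absolute value is at least $\big|t-|y-m|^2\big|/\delta_0$. Since $\delta_0\le2dk^2$, we obtain
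$$
R>1+\varepsilon\ \text{ if }|y-m|^2\le t-\tfrac18,\qquad
R\le1-2\varepsilon\ \text{ if }|y-m|^2\ge t+\tfrac18. \tag{1}
$$
For a nonempty set $X$ of indices, let $A_X=\bigoplus_{m\in X}A_m$. Let $A_*$ be the sum over all indices. The $R$ of a direct sum is the maximum over its summands.

*Proof of Theorem 2.3(1).* By (1), an $\varepsilon$-model $B$ of $A_X$ satisfies $R_B(\delta(m,\frac12))<1$ exactly when $m\notin X$. Moreover, $R_B(\delta)<1$ exactly when all leading principal minors of $D-B$ are positive [6].

Suppose every $A_X$ has a model with $M\le K$ nodes, padded with isolated nodes if necessary. Then $X$ is determined by the community labels of $B$ and the signs of $KM$ polynomials of degree at most $M$ in its $M^2$ entries. By Warren's bound [12], $P\ge V$ real polynomials of degree at most $M$ in $V$ variables have at most $(8eMP/V)^V$ sign patterns, zeros included. Therefore
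$$2^K-1\le n^M(8eK)^{M^2},$$
which gives $M\gtrsim\sqrt{K/\log K}$. ∎

*Proof of the lower bound in Theorem 2.4.* At $\delta(m,0)$, the component $A_m$ of $A_*$ has $R=1$, and all others have $R\le1-2\varepsilon$. Some summand $SA_*S^T$ of the model must have in its row space a unit vector $x$ with Rayleigh quotient at least $1-\varepsilon$. At least half of the squared norm of $x$ then lies on $A_m$.

Since $S^TS\succeq xx^T$, the nodes of $A_m$ contribute at least $1/2$ to $\operatorname{tr}S^TS$, which is the order of that summand. Summing over $m$ gives $M\ge K/2$. ∎

*Proof of the lower bound in Theorem 2.3(4).* Let $d=1$, and let $B$ be a model of $A_*$ with $M$ nodes. By (1), $R_B(\delta(y,\frac18))$ exceeds $1$ at the integers of $[1,k]$ and is below $1$ at the half-integers. Thus $\det(D-B)$ has at least $2k-2$ zeros in $y$, and it is nonzero at the half-integers. After clearing powers of $y$, it is a polynomial of degree at most $2M$. Hence $M\ge k-1$. ∎

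These arguments test the original network at finitely many policies. By continuity, the bounds persist when its components are joined by sufficiently weak links.

## 4. Reduction of arbitrary community networks

From now on, $A\ne0$ is undirected, $k$ is a large power of two, and $T=k^2$. Write $\delta=e^{-u}$ coordinatewise, and call $u$ *critical* if $R_A(e^{-u})=1$. By homogeneity, a model need only be checked at critical points. Define the convex function
$$h_A(\nu)=\sup\{\nu\cdot u:\ R_A(e^{-u})\le1\}.$$
The vector $\nu$ will count the nodes of each community along a cycle of the model.

### 4.1 Charts

Fix a constant integer $L\ge7$. A *chart* consists of powers of two $k_1,\dots,k_d\in[1,k]$ and an affine map
$$\nu(p)=\nu_0+\sum_{l=1}^dp_lk_l\chi_l .$$
Here $\nu_0\in\mathbb Z^n$, and each $\chi_l$ is zero or a sum of two standard basis vectors. Writing $\Pi=\prod_l[-k_l,k_l]$, we require $\nu(p)\ge0$ and $T\le|\nu(p)|_1\lesssim T$ on $L\Pi$. We set $J(p)=h_A(\nu(p))$.

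The symmetry of $A$ enters the upper bounds only through the next lemma, proved in Sec. 7.1.

**Lemma 4.1.** There are a constant $C_0$ and a family of charts, with $O(1)$ members for each $(k_1,\dots,k_d)$, with the following property. Every critical $u$ can be assigned a chart, a point $p^u\in\Pi\cap\mathbb Z^d$ and a quotient $Q^u$ of order at most $n$ such that
$$\nu(p)\cdot u\le J(p)\le h_{Q^u}(\nu(p))\le\nu(p)\cdot u+C_0+|p-p^u|^2\qquad(p\in L\Pi). \tag{2}$$
Over the points assigned to one chart, each $\chi_l\cdot u$ ranges within an interval of length $2\log T$.

*Proof of the upper bounds in Theorems 2.4 and 2.3(4).* Summing over the powers of two $k_l$, there are $O(k^d)$ distinct vectors $\nu=\nu(p^u)$. For each, keep one corresponding quotient $Q=Q^u$. If a critical point $u'$ has the same vector, then (2) gives
$$h_Q(\nu)\le h_A(\nu)+C_0\le\nu\cdot u'+2C_0 .$$
The point $u'-\log R_Q(e^{-u'})\mathbf 1$ is critical for $Q$, so $\log R_Q(e^{-u'})\ge-2C_0/T$. The direct sum of the kept quotients is therefore an $O(1/T)$-model. Take $k\asymp\varepsilon^{-1/2}$. ∎

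### 4.2 Programs

We describe directed models through the following notion.

**Definition 4.2.** A *program* for a chart has finite state sets $S_0,\dots,S_v$, with $|S_0|=|S_v|=1$. Step $t$ has a coordinate $l$, an integer *duration* $\tau_t\ge0$, and a set of transitions
$$(\sigma,\sigma',\kappa)\in S_{t-1}\times S_t\times\mathbb Z,\qquad|\kappa|\le\tau_t .$$
Each transition has a real *price* and moves $p_l$ by $\kappa/k_l$. The durations of the steps with coordinate $l$ sum to at most $Lk_l^2$.

A *run* is a chain of transitions from $S_0$ to $S_v$. Its total move $p$ is its *slope*. If its total price is $c$, its *payoff* is the affine function $y\mapsto p\cdot y-c$.

The program is *sound* if $c\ge J(p)$ for every run. A run *serves* a critical point $u$ if $c\le\nu(p)\cdot u+O(1)$. The *size* of the program is
$$\sum_t\big(|S_t|+\tau_t\min(|S_{t-1}|,|S_t|)\big).$$

**Lemma 4.3.** Suppose a finite family of sound programs, each with $O(1)$ steps and size $k^{O(1)}$, serves every critical point. Then $A$ has an $O(\log T/T)$-model with $O\big(\sum(\text{size}+T)\big)$ nodes.

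*Proof.* We build one component for each program that has a run. Let $p^0\in L\Pi$ be the slope obtained by putting $\kappa=-\tau_t$ in all steps. Choose a community $a$ with $\nu(p^0)_a\ge T/n$, and create a node of that community for each state.

Consider a step whose $\chi_l$ is nonzero, and suppose $|S_{t-1}|\le|S_t|$. Attach to each $\sigma\in S_{t-1}$ an outgoing path of $4\tau_t$ nodes, alternating between the two communities of $\chi_l$. Realize a transition $(\sigma,\sigma',\kappa)$ by an arc of weight $e^{-\text{price}}$, from the node at distance $2(\kappa+\tau_t)$ along this path to $\sigma'$. If $|S_t|$ is smaller, use incoming paths at $S_t$ in the same way. If $\chi_l=0$, use direct arcs and add the weights of parallel arcs.

Finally, join $S_v$ to $S_0$ by a path whose interior has community counts $\nu(p^0)-(v+1)\mathbf e_a$. One of its arcs has weight $1/Z$, where $Z=k^{O(1)}$ is the number of runs. All unspecified arc weights are $1$.

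Simple cycles correspond to runs, and a run of slope $p$ has community counts $\nu(p)$. All cycles meet at $S_0$. Expanding the characteristic polynomial, the value $R$ of this component at $e^{-u}$ is thus the positive solution of
$$\frac1Z\sum_{\rm runs}e^{\nu(p)\cdot u-c}\,R^{-|\nu(p)|_1}=1 .$$
At a critical $u$, soundness gives $R\le1$. A serving run gives $\log R\ge-O(\log T)/T$. The direct sum of the components is the required model. ∎

Accordingly, from here on we take $k\asymp\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$.

*Proof of Theorem 2.3(3).* Suppose first that $d$ is even. The program chooses the first $d/2$ coordinates of $p\in\Pi\cap\mathbb Z^d$ one at a time, performing and remembering each move. A step of duration zero then replaces this state by any choice of the other $d/2$ coordinates, at price $J(p)$. The remaining steps perform those moves and forget them one at a time.

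This program is sound, and by (2) it serves all points of its chart. Its size is $O(k^{d/2-1}T)=O(k^{d/2+1})$.

For odd $d\ge3$, write $p_d$ as a sum of two terms, each of absolute value at most $2k_d$ and with $O(\sqrt k)$ possible values. Perform one in the first step and the other in the last. The size bound is unchanged. There are $\tilde O(1)$ charts, so Lemma 4.3 concludes the proof. ∎

## 5. Optimal reduction for many communities

The preceding program loses a factor $k$ because it makes long moves while its memory is full. To avoid this, we add the slope in successively finer digits. Each digit requires a price correction, read from a table. The program recovers most of the table address by asking the run to *report* approximately the point at which its payoff is evaluated.

Wrong reports are penalized by Brier's quadratic scoring rule [13]. Coarse reports need only short moves, so they can be made when the memory is full. Fine reports are made when it is nearly empty.

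Assume $d\ge29$ and fix $\eta\in(0,1)$. Put $\theta_j=4\cdot3.1^{\,1-j}$, let $\bar r$ be the first $j$ with $\theta_j\le\eta$, and take $L=21d^2+6\bar r$.

### 5.1 Targets

Subtracting a linear function from $J$ is harmless, because the prices of the moves can absorb it. The following lemma is proved in Sec. 7.2.

**Lemma 5.1.** The critical points of a chart split into $\tilde O(1)$ groups with the following property. For each group, after subtracting a linear function from $J$, there is a grid $\mathcal G=\prod_lm_l\mathbb Z$, where $m_l\in[1,k_l]$ are powers of two. There are also finitely many *targets* $i$, each with a point $y_i\in\prod_l[0,k_l)$ and a set $\Sigma_i\subseteq3d^2\Pi$. With $\mu=\prod_lm_l$ and a constant $C_1$, they satisfy:

- **(a)** A cube of side $\Delta\ge1$ contains $y_i$ for $O(\mu\Delta^d)$ targets.
- **(b)** Each $\Sigma_i$ meets every translate of $\mathcal G$.
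- **(c)** For $p\in\Sigma_i$ and $\xi\in\frac L3\Pi$,
$$-C_1\le J(p+\xi)-J(p)-\xi\cdot y_i\le C_1+2|\xi|^2 .$$
- **(d)** For each $u$ in the group there is a target $i$ such that every run with slope $p\in\Sigma_i$ and price at most $J(p)+C_1$ serves $u$.

For any choice of $p_i\in\Sigma_i$, put $\ell_i(y)=p_i\cdot y-J(p_i)$. Then
$$|y_i-y_{i'}|\lesssim1+|p_i-p_{i'}|,\qquad|\ell_i(y_i)-\ell_{i'}(y_i)|\lesssim1+|p_i-p_{i'}|^2 . \tag{3}$$
The second estimate is (c). For the first, put $w=y_{i'}-y_i$ and consider $J(p_{i'}+w/8)$. Bound it above by (c) at $p_i$. Bound it below by (c) at $p_{i'}$ and then at $p_i$. Comparing the bounds gives $|w|^2/16\le3C_1+4|p_i-p_{i'}|^2$.

### 5.2 Scales, reports and digits

*Scales.* For a power of two $s\in[1,k]$, define
$$m_l(s)=\min\{k_l,\max\{m_l,s\}\},\qquad W(s)=\prod_l\frac{k\,m_l(s)}{k_l}.$$
Then $W(s)\ge\max\{s^d,\mu\}$, $\ W(2s)\le2^dW(s)$ and $W(k)=k^d$.

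Let $s_0$ be the least $s$ with $W(s)\ge k^{d/2+2}$. For $j\ge1$, let $s_j$ be the least $s$ with $W(s)\ge k^{\theta_j}$. Stop at the first $r\ge1$ for which $s_r=1$ or $r=\bar r$, and set $s_r=1$. Writing $W_j=W(s_j)$, we have $W_1\ge k^4$ and
$$W_j\asymp k^{\theta_j}\quad(1\le j<r),\qquad W_{j-1}\lesssim(k^\eta W_j)^{3.1}\quad(2\le j\le r). \tag{4}$$

The program will have stages $1,\dots,r$. For each stage $j\ge2$, put $q=\lceil1/\eta\rceil$ and choose powers of two
$$k=\Delta_0\ge\Delta_1\ge\dots\ge\Delta_q=s_{j-1},\qquad\Delta_{t-1}/\Delta_t\le2k^\eta .$$
The *$\Delta$-cell* of a target is $\lfloor y_i/\Delta\rfloor$, taken coordinatewise and identified with the corresponding cube.

Let $\Lambda$ be a large constant integer. Split the targets into $O(1)$ classes according to the residues of all these cells modulo $\Lambda^2$, and work within one class. Apart from the number of classes, the implied constants below do not depend on $\Lambda$.

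*Reports.* In stage $j\ge2$, each coordinate $l$ is reported twice at each scale $\Delta\in\{\Delta_1,\dots,\Delta_q\}$. A report chooses an integer $a\in[0,k_l/\Delta)$ with the residue of the class. If $a_*$ is the least such integer, the report has payoff
$$\lambda\big(2(a-a_*)\Delta\,y_l-a^2\Delta^2\big),\qquad\lambda=\frac{s_{j-1}^2}{\Lambda\Delta^2}\le\frac1\Lambda .$$
This is a legal step. Indeed, $\kappa=2\lambda(a-a_*)\Delta k_l$ is an integer, since $\Lambda$ divides $a-a_*$, and $a\ne a_*$ forces $\Delta$ to divide $k_l$. The duration is at most $2\lambda k_l^2$.

Up to a term independent of $a$, the payoff is $-\lambda(y_l-a\Delta)^2$. The report is *truthful* for $i$ if $a=\lfloor y_{i,l}/\Delta\rfloor$. Its *error* is $\omega=\Delta\,|a-\lfloor y_{i,l}/\Delta\rfloor|$, which is either zero or at least $\Lambda^2\Delta$. Consequently, compared with the truthful report,
$$\text{a report loses between }\lambda\omega^2/2\text{ and }2\lambda\omega^2\text{ at }y_i. \tag{5}$$

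Let $\psi_i$ be the total payoff of all reports when they are truthful for $i$. A report that is truthful for $i'$ has error at most $2|y_i-y_{i'}|$ for $i$. Hence
$$|\nabla\psi_i-\nabla\psi_{i'}|\lesssim|y_i-y_{i'}|/\Lambda,\qquad|\psi_i(y_i)-\psi_{i'}(y_i)|\lesssim|y_i-y_{i'}|^2 .$$

By (b), choose $p_i\in\Sigma_i$ so that $x_i=p_i-\nabla\psi_i\in\mathcal G$. The function $f_i=\ell_i-\psi_i$ has slope $x_i$. For large $\Lambda$, the last estimates and (3) give
$$|y_i-y_{i'}|\lesssim1+|x_i-x_{i'}|,\qquad|f_i(y_i)-f_{i'}(y_i)|\lesssim1+|x_i-x_{i'}|^2 . \tag{6}$$

*Digits.* Let $m^j=(m_l(s_j))_l$. For each $j$ and each $g\in\mathbb Z^d$, independently choose $\zeta_j(g)$ uniformly in $\mathcal G\cap\prod_l[0,m^j_l)$. Starting from $x^0=x_i$, define coordinatewise, for $j=0,\dots,r$,
$$g_j=\lfloor x^j/m^j\rfloor,\qquad b_j=m^jg_j-\zeta_j(g_j),\qquad x^{j+1}=x^j-b_j .$$
The increment $b_j$ depends only on $j$ and the digit $g_j$. Also,
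$$0\le x_l^{j+1}\le2(m^j_l-m_l)\le2\min\{k_l,s_j\}.$$
Thus $x_i=b_0+\dots+b_r$, and $|b_j|\lesssim s_{j-1}$ for $j\ge1$. The digit $g_0$ takes $O(k^d/W_0)$ values, and each later $g_j$ takes $O(W_{j-1}/W_j)$ values.

A *$j$-cluster* is the set of targets with given digits $g_0,\dots,g_j$. There are $O(k^d/W_j)$ of them. By (6), the points $y_i$ of a $j$-cluster are within $O(s_j)$ of one another. For $1\le j<r$, distinct occupied $s_j$-cells are at least $(\Lambda^2-1)s_j$ apart, so the cluster lies in a single $s_j$-cell.

### 5.3 Short names for clusters

We discard targets three times, keeping a fraction at least $1/\tilde O(1)$ in total. By (a) there are $k^{O(1)}$ targets. Repeating the construction on the discarded ones therefore covers all of them with $\tilde O(1)$ programs.

*First selection.* Discard $i$ if, for some $1\le j<r$, another target in its $s_j$-cell has a different $g_{j-1}$ but the same $g_j$.

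For a fixed pair this has probability at most $W_j/W_{j-1}$. To see this, condition on the shifts of levels below $j-1$ and on the other target's shift at level $j-1$. The remainder $x^j$ of target $i$ is then uniform on the grid points of a box with sides $m^{j-1}$, and it must land in a prescribed box with sides $m^j$.

By (a), the cell contains $O(\mu s_j^d)=O(W_j^2)$ targets. Moreover, $W_j^3/W_{j-1}\to0$, by (4) and $W_0\ge k^{16}$. So some choice of shifts keeps at least half of the targets. Among those kept, descending induction on the digits shows that
$$\text{for }1\le j<r,\text{ the }s_j\text{-cell and }g_j\text{ determine the }j\text{-cluster}. \tag{7}$$

*Second selection.* For each stage $j\ge2$ and each $t=0,\dots,q$, let $P_t$ be the number of $(j-1)$-clusters in a target's $\Delta_t$-cell, rounded down to a power of two. Keep the targets with the most frequent list of these numbers. Then
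$$P_t\lesssim\min\{k^d/W_{j-1},\ \mu\Delta_t^d\}. \tag{8}$$
Each $\Delta_{t-1}$-cell now contains at most $2P_{t-1}/P_t$ occupied $\Delta_t$-cells. Each $\Delta_q$-cell contains at most $2P_q$ clusters.

*Third selection.* We use universal hashing [14], separately for each stage $j\ge2$. Let $C$ be a large constant power of two. For $t=1,\dots,q$, give the $\Delta_t$-cell $(a_1,\dots,a_d)$ the bit string
$$\phi_t=\phi_{t,1}(a_1)\oplus\dots\oplus\phi_{t,d}(a_d),$$
where the summands are independent uniform strings with $CP_{t-1}/P_t$ possible values. Also give each digit $g_{j-1}$ an independent uniform string $\phi_{q+1}$ with $CP_q$ possible values.

Discard a target if its $\Delta_t$-cell has the same string as another occupied $\Delta_t$-cell within its $\Delta_{t-1}$-cell. Discard it also if its $(j-1)$-cluster has the same $\phi_{q+1}$ as another in its $\Delta_q$-cell. By (7) and the second selection, each of these $O(1)$ events has probability at most $2/C$. So some choice keeps at least half of the targets.

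There is only one $\Delta_0$-cell. Hence, among the remaining targets, the *name* $(\phi_1,\dots,\phi_{q+1})$ determines the $(j-1)$-cluster.

### 5.4 The program

Only the remaining targets are used from now on. For a $j$-cluster $\beta$, choose a member $i$. Let $f_\beta$ be the affine function with slope $b_0+\dots+b_j$ and with $f_\beta(y_i)=f_i(y_i)$. The members of an $r$-cluster have the same $x_i$ and the same truthful reports, so there $f_\beta=f_i$ for every member.

For $j\ge2$, let $\alpha$ be the $(j-1)$-cluster containing $\beta$, and let $\hat y$ be the lower corner of its $s_{j-1}$-cell. Then
$$f_\beta(y)-f_\alpha(y)=b_j\cdot(y-\hat y)+t_\beta,\qquad|t_\beta|\lesssim s_{j-1}^2 . \tag{9}$$
Indeed, if $i$ and $i'$ are the chosen members of $\beta$ and $\alpha$, the left side at $y_i$ equals
$$f_i(y_i)-f_{i'}(y_i)+(x_{i'}-\nabla f_\alpha)\cdot(y_i-y_{i'}),$$
which is $O(s_{j-1}^2)$ by (6).

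**Stage 1.** Choose a digit $g_0$ and move by $b_0$. Select a $1$-cluster $\beta=(g_0,g_1)$ by passing to the state $g_1$ at price $-f_\beta(0)$. Move by $b_1$. The payoff is $f_\beta$.

**Stage $j\ge2$.** For $t\le q$, split the bits of $\phi_t$ into two parts $\phi_t'$ and $\phi_t''$. The split is specified in the proof of Proposition 5.3.

1. Replace the state $g_{j-1}$ by its string $\phi_{q+1}$.
2. For $t=q,\dots,1$, report all coordinates at scale $\Delta_t$. Accumulate the string $\phi'_t$ of the reported cell in a new register.
3. Select a $j$-cluster $\beta$. For each such cluster there is one transition, of duration zero and price $-t_\beta$, from its tuple $(\phi_{q+1},\phi'_q,\dots,\phi'_1)$ to its tuple $(g_j,\phi''_q,\dots,\phi''_1)$.
4. For $t=1,\dots,q$, report all coordinates at scale $\Delta_t$, adding the reported $\phi''_t$ bitwise to register $t$. Continue only if the register becomes zero, and then delete it. At $t=q$, the report $a$ of coordinate $l$ has the additional price $b_{j,l}\,a\,s_{j-1}$.
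5. Move by $b_j$, ending in the state $g_j$.

A last step of duration zero leads to the final state at price $C_1$.

For large $\Lambda$, the reports in coordinate $l$ have total duration at most $k_l^2$. The digit moves need at most $(3d^2+3+2r)k_l^2$. The program therefore satisfies Definition 4.2, and every slope $p$ satisfies $p-p_i\in\frac L3\Pi$ for all $i$.

**Proposition 5.2 (Correctness).** The program is sound. For every remaining target $i$, it has a run with slope $p_i$ and price $J(p_i)+C_1$.

*Proof.* Omit the last step for the moment. The run that selects the clusters of $i$ and reports truthfully has payoff $f_i+\psi_i=\ell_i$, by (9). This proves the second assertion.

Now take any run, with selected clusters $\beta_1,\dots,\beta_r$ and payoff $\ell(y)=p\cdot y-c$. If all reports of stage $j$ are truthful for $\beta_{j-1}$, then the parent of $\beta_j$ has the name of $\beta_{j-1}$, so $\beta_j\subseteq\beta_{j-1}$. If this holds in every stage, the run is one of those just considered.

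Otherwise, let $j$ be the first stage where it fails. Choose $i\in\beta_{j-1}$ and put $s=s_{j-1}$. Before stage $j$, the run agrees with the truthful run of $i$. Let $E=\sum\lambda\omega^2$, summed over all reports, with errors measured for $i$. The false report in stage $j$ gives $E\ge\Lambda^3s^2$.

By (5), the reports lose at least $E/2$ at $y_i$. In both runs, the rest of the payoff of a stage $j'\ge j$ has the form $b_{j'}\cdot(y-\hat y)+t_\beta$, where $\hat y$ is the last reported corner. Those last reports have $\lambda=1/\Lambda$, so their errors are at most $\sqrt{\Lambda E}$. At $y_i$, this part is therefore
$$O\big(s^2+s\sqrt{\Lambda E}\big)=O(E/\Lambda).$$
The difference of slopes $\xi=p-p_i$ satisfies
$$|\xi|^2\lesssim s^2+\sum\lambda^2\omega^2\lesssim E/\Lambda .$$
For large $\Lambda$ we conclude that $\ell(y_i)\le\ell_i(y_i)-2|\xi|^2$. By (c),
$$c\ge J(p_i)+\xi\cdot y_i+2|\xi|^2\ge J(p)-C_1 .$$
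The last step supplies the missing $C_1$. ∎

**Proposition 5.3 (Complexity).** The bits can be split so that the program has size $O(k^{d/2+3\eta})$.

*Proof.* In stage 1, each digit has $O(k^{d/2-2})$ values and the durations are $O(k^2)$. This contributes $O(k^{d/2})$.

Consider a stage $j\ge2$. Before any bits of $\phi_1,\dots,\phi_q$ are assigned, the two sides of item 3 have $O(P_q)$ and $O(W_{j-1}/W_j)$ states. Both numbers are $O(k^8)$, because $P_q\lesssim\mu s_{j-1}^d\le W_1^2\lesssim k^8$.

Assign the bits of $\phi_q,\dots,\phi_1$ in this order, each to the side that currently has fewer states. At any time, the larger side has either received no bit or is at most twice the smaller. Once $\phi_t$ is assigned, the product of the two counts is $O(P_{t-1}W_{j-1}/W_j)$. So the number of states during the reports at scale $\Delta_t$ is
$$O\Big(k^8+\sqrt{P_{t-1}W_{j-1}/W_j}\Big).$$

These reports have duration $O(s_{j-1}^2k^2/\Delta_t^2)=O(k^2)$. The first term thus contributes $O(k^{10})$, which also bounds item 5.

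For the second term, take the geometric mean of the two bounds in (8), with weights $1-4/d$ and $4/d$:
$$P_{t-1}\lesssim\frac{k^d}{W_{j-1}}\,(\mu W_{j-1})^{4/d}\Big(\frac{\Delta_{t-1}}k\Big)^4 .$$
Using $s_{j-1}^d\le W_{j-1}$, $\ \mu\le W_j$ and (4), the contribution is at most a constant times
$$k^{d/2+2\eta}\,W_j^{-1/2}\,\mu^{2/d}\,W_{j-1}^{4/d}\ \lesssim\ k^{d/2+3\eta}\,W_j^{14.4/d-1/2}.$$
The last exponent is negative for $d\ge29$. ∎

*Proof of Theorem 2.3(2).* Over all charts, groups, classes and repetitions, we obtain $\tilde O(1)$ sound programs with $O(1)$ steps each. By Proposition 5.2 and Lemma 5.1(d), they serve every critical point. Lemma 4.3 gives an $\varepsilon$-model with $\tilde O(k^{d/2+3\eta})=O(\varepsilon^{-d/4-2\eta})$ nodes. Since $\eta$ is arbitrary, the theorem follows. ∎

## 6. Conclusions

On undirected networks, the dimension reduction of [1] survives without equitability once an error $\varepsilon$ is accepted. Direct sums of quotients have worst-case exponent $(n-1)/2$. For at least thirty communities, the best exponent over all reduced networks is exactly half of that.

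For $3\le n\le29$, we have shown only that the exponent lies between $(n-1)/4$ and $(n+1)/4$. The value thirty has not been optimized. Some restriction is necessary, since the exponent for two communities is $1/2$.

## 7. Appendix

### 7.1 Proof of Lemma 4.1

Let $u$ be critical, and let $x\ge0$ be a unit eigenvector of $\hat A=D^{-1/2}AD^{-1/2}$ for the eigenvalue $1$. Let the rows of $S$ be the nonzero restrictions of $x$ to the communities, normalized, and put $Q=Q^u=SAS^T$.

For an ordered pair of communities $e=(a,b)$, let $\chi_e=\mathbf e_a+\mathbf e_b$. Let $\pi_e$ be the contribution of the block $(a,b)$ to $x^T\hat Ax=1$. Using $x$ as a test vector,
$$R_Q(e^{-u'})\le1\quad\Longrightarrow\quad\sum_e\pi_e\exp\big(\chi_e\cdot(u'-u)/2\big)\le1 .$$
For $z\ge0$, $w>0$ and real $t$, we have
$$zt-w(\exp t-1)\le z\log(z/w)-z+w\le(z-w)^2/w .$$
Let $w$ now be a positive multiple of $\pi$, let $z'\ge0$ be supported in the support of $\pi$, and put $\nu=\sum_ez'_e\chi_e$. Summing the last inequality gives
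$$h_Q(\nu)\le\nu\cdot u+2\sum_{e:\,\pi_e>0}(z'_e-w_e)^2/w_e . \tag{10}$$

Put $z=\lfloor T\pi\rfloor$, and consider the polytope $\{v\ge0:\sum v_e\chi_e=\sum z_e\chi_e\}$. By Carathéodory's theorem, $z$ is a convex combination of at most $n^2$ vertices. Hence some vertex satisfies $v\le n^2z$. It is supported on at most $n$ pairs, and by Cramer's rule its nonzero entries are at least $2^{-n}$.

List $n$ pairs $e_0,\dots,e_d$ containing this support, with $v_{e_0}$ largest. Since $\sum v_e=\sum z_e\in[T/2,T]$, we have $\alpha=T/v_{e_0}\in[1,2n]$. Put $t_l=\alpha v_{e_l}\le T$ and $L'=n^2(L+1)$. For $l=1,\dots,d$ there are two cases.

- If $t_l<L'$, set $k_l=1$, $\chi_l=0$, $p_l^u=0$ and $\hat t_l(p)=\lceil t_l\rceil$.
- Otherwise, choose the power of two $k_l$ with $L'k_l^2\le t_l<4L'k_l^2$. Set $\chi_l=\chi_{e_l}$, $\ j_l=\lfloor t_l/k_l^2\rfloor$, $\ p_l^u=\lfloor t_l/k_l\rfloor-j_lk_l$ and $\hat t_l(p)=j_lk_l^2+p_lk_l$.

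Then $\nu(p)=T\chi_{e_0}+\sum_l\hat t_l(p)\chi_{e_l}$ is a chart, and there are $O(1)$ possibilities for each $(k_l)$.

Apply (10) with $w=\alpha T\pi$ and $z'=\alpha z+\sum_l(\hat t_l(p)-t_l)\mathbf 1_{e_l}$. This vector satisfies $\sum z'_e\chi_e=\nu(p)$. It is nonnegative for $p\in L\Pi$, because in the second case
$$|\hat t_l-t_l|\le(L+1)k_l^2\le t_l/n^2\le\alpha z_{e_l}.$$
We have $(\alpha z_e-w_e)^2\le\alpha w_e$ and $w_{e_l}\ge t_l/n^2$. In the first case, either $t_l=0$ and nothing is added, or $(\hat t_l-t_l)^2/w_{e_l}\le n^22^n$. In the second case this ratio is at most $2(1+|p_l-p^u_l|^2)/(L+1)$.

The error term in (10) is therefore at most $C_0+\frac8{L+1}|p-p^u|^2$. This proves the last inequality of (2). The other two hold because $u$ is critical and $R_Q\le R_A$.

Finally, suppose $\chi_l\ne0$, and write $e=e_l=(a,b)$. Then $z_e\ge1$, so
$$1/T\le\pi_e\le\|A_{ab}\|\exp(\chi_e\cdot u/2)\le\|\hat A\|=1,$$
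where $A_{ab}$ is the corresponding block. This confines $\chi_l\cdot u$ to an interval of length $2\log T$. ∎

### 7.2 Proof of Lemma 5.1

The argument trades primal against dual volumes, an idea used in polytope approximation [15]. It also uses Babai's successive rounding [16].

Put $y(u)=(k_l\chi_l\cdot u)_l$. By Lemma 4.1, the points split into $\tilde O(1)$ groups, in each of which $y(u)$ lies in one translate of $\prod_l[0,k_l)$. Translate $y$ to this box, and subtract the corresponding linear function from $J$.

Let $\gamma_u(p)=h_A(\nu(p))-\nu(p)\cdot u$. This function is convex and nonnegative, and it differs from $J(p)-p\cdot y(u)$ by a constant. Set
$$C_1=C_0+4d^4,\qquad H_u=\{p\in3d^2\Pi:\gamma_u(p)\le C_1\},\qquad\Sigma_u=\tfrac12(p^u+H_u)\subseteq H_u .$$
For $p\in\Sigma_u$ and $\xi\in\frac L3\Pi$, convexity and (2) give
$$\gamma_u(p+\xi)\le\tfrac12C_1+\tfrac12\gamma_u(p^u+2\xi)\le C_1+2|\xi|^2 .$$
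Together with $\gamma_u\ge0$ and $\gamma_u(p)\le C_1$, this proves (c).

By (2), $\Sigma_u$ contains a ball of radius $d^2$. John's ellipsoid theorem gives
$$o+F\mathbb B\subseteq\Sigma_u\subseteq o+dF\mathbb B,$$
where $\mathbb B$ is the unit ball and $F$ may be taken lower triangular with positive diagonal. All singular values of $F$ are at least $d$, and $d\le F_{ll}\le3d^2k_l$.

Let $m_l$ be the largest power of two not exceeding $\min\{k_l,F_{ll}/d\}$. Then $\mu\asymp\det F$. Refine the groups according to $(m_l)$. Choosing $w_1,\dots,w_d\in[0,1/d]$ in turn, we can place $o+Fw$ in any translate of $\mathcal G$. This proves (b).

Associate with $u$ the ellipsoid $y(u)+(8d)^{-1}F^{-T}\mathbb B$. It has radius at most $1$ and volume $\asymp1/\mu$. Let the targets be a maximal family of points of the group whose ellipsoids are disjoint. Comparing volumes proves (a).

It remains to prove (d). Let $y(u)+w$ lie in the ellipsoid of $u$. Then $w\cdot p$ varies by at most $1/2$ on $H_u$. For $p\in3d^2\Pi$, the point $p^u+(p-p^u)/(1+\gamma_u(p))$ belongs to $H_u$ by convexity. Hence
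$$|w\cdot(p-p^u)|\le\tfrac12\big(1+\gamma_u(p)\big).$$
The function $\tilde\gamma_u(p)=\gamma_u(p)-w\cdot(p-p^u)$ therefore satisfies, on this box,
$$\tfrac12(\gamma_u-1)\le\tilde\gamma_u\le\tfrac12(3\gamma_u+1),\qquad-\tfrac12\le\min\tilde\gamma_u\le C_0 .$$

By maximality, the ellipsoid of any $u$ in the group meets that of some target $i$. Use a common point to define both $\tilde\gamma_u$ and $\tilde\gamma_i$. These functions differ by a constant, of absolute value at most $C_0+\frac12$. Thus $\gamma_u\le3\gamma_i+2C_0+3\le5C_1$ on $\Sigma_i$, which proves (d). ∎
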